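# Few Clusters, Few Tests: A Short Consistency Proof for Light Cone Reconstruction of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the LICORS method of Goerg and Shalizi recovers the predictive states of a spatio-temporal field with probability tending to one. Past light cones are pre-clustered in order of arrival. Only an isolated cone can open a cluster, so the original sampling assumption leaves at most $\log N$ clusters, each of at least logarithmic size. One union bound finishes the argument. Three of the nine original assumptions are not needed. Two examples show why we must make the light-cone model explicit, and why we must specify how the tests are applied.

## 1 Introduction

When influences travel at finite speed, a field can be forecast from its local past. Local pasts that give the same forecast form a *predictive state*. Goerg and Shalizi (2012), cited below as GS, estimate these states by clustering the observed pasts and then merging clusters whose futures a two-sample test cannot tell apart. Their main result, Theorem 4.12, says that this method, LICORS, groups all $N$ observed pasts correctly with probability tending to one.

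Their proof tests every pair of pasts. It needs a conditional independence lemma, a repair for overlapping neighborhoods, and error bounds for rows and then for the whole matrix. It also has two gaps. It adds up about $N^2$ error probabilities, each $o(n^{-2})$ in the sample size $n$, without showing that $n$ is of order $N$. And it treats samples of data-dependent size as IID samples of fixed size.

Our idea is to use the sampling assumption of GS twice. At time $N$, it says that every neighborhood holds at least a constant times $\log N$ cones. At each earlier time $i$, it says that the $i$th cone is isolated with probability $o(1/i)$, so only $o(\log N)$ clusters are expected to open. This leaves at most $\log^2N$ tests, each with error probability $o(1/\log^2N)$.

GS leave the pre-clustering and the test to the user. We fix one pre-clustering rule, and allow any test satisfying their assumption, applied to samples cut to a common power-of-two size. For this form of LICORS we obtain their conclusion without strengthening any rate. Some specification is necessary, because the all-pairs estimator in their proof can be inconsistent.

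Section 2 sets up the model and Section 3 defines the estimator. Section 4 states the theorem, Section 5 gives the two examples, and Section 6 discusses earlier work. Proofs are in the Supplementary Material, where Part A is the whole proof of the theorem and Part B treats other sampling schemes. No result of GS is used.

## 2 Local Prediction of Random Fields

### 2.1 Setting and Notation

A real-valued field $X(\mathbf r,t)$ evolves in discrete time on a regular lattice. Each point has a past light cone, truncated at a horizon $h_p$, with configuration $L^-\in\mathbb R^{n_p}$. It also has a future light cone with configuration $L^+$. Following GS (§4.1.1 and §5), we work with future horizon $h_f=0$, so that $L^+=X(\mathbf r,t)$.

List the points so that none precedes a point that can influence it. A finite lattice can be read slice by slice, and an infinite one in growing pyramids. The data are the first $N$ pairs $(L_i^-,L_i^+)$. Section 4.3 covers other windows and longer horizons.

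### 2.2 Predictive States

**Assumption 1 (Local, invariant dynamics).** There is a map $\epsilon$ from past configurations to distributions such that, for every $i$,
$$
\mathbb P\big(L_i^+\in\cdot\mid L_1^-,L_1^+,\dots,L_{i-1}^-,L_{i-1}^+,L_i^-\big)=\epsilon(L_i^-).\tag{1}
$$

That $\epsilon$ does not depend on $i$ is GS Assumption 2.2. That history acts only through the truncated past cone is the light-cone model itself. GS do not number this premise. It appears as a factorization of the likelihood in Goerg and Shalizi (2013, Proposition 2.3) and in Montañez and Shalizi (2015). Section 5.1 shows that if it is simply dropped, no estimator is consistent.

The predictive states are the values of $\epsilon$, and $\mathcal E$ is the set of them. The target is the $N\times N$ binary matrix $\mathbf A$ with $A_{ij}=1$ exactly when $\epsilon(L_i^-)=\epsilon(L_j^-)$.

## 3 Estimating the States

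### 3.1 Pre-clustering: Only Isolated Pasts Open Clusters

**Assumption 2 (Continuity; GS 3.1).** For each $\rho>0$ there is an $\eta>0$ such that $\|\ell-\ell'\|<\eta$ implies $\mathcal D_{KL}(\epsilon(\ell)\,\|\,\epsilon(\ell'))<\rho$.

This justifies grouping nearby pasts without a test. Fix a radius $\delta>0$, and let "within" mean "at distance strictly less than". Process the cones $i=1,\dots,N$ in order.

- **(a)** If no earlier past cone is within $2\delta$ of $L_i^-$, then $i$ opens a new cluster. Call $i$ a *founder*.
- **(b)** If an earlier founder is within $\delta$, then $i$ joins that founder's cluster.
- **(c)** Otherwise, $i$ joins the cluster of the first earlier cone within $2\delta$.

Founders are at least $2\delta$ apart, so (b) is unambiguous. Number the clusters $1,\dots,K$ as they open. Note that the cluster of $i$ is decided before $L_i^+$ is seen.

### 3.2 Merging Clusters into States

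For each pair of clusters, let $n$ be the largest power of two that exceeds neither cluster's size. Apply a two-sample test $T_n$ to the first $n$ futures of each cluster. Merge all pairs for which the test accepts equality. Set $\widehat A_{ij}=1$ exactly when $i$ and $j$ end up in the same group.

## 4 Consistency

### 4.1 Assumptions

**Assumption 3 (Bounded densities; GS 4.3).** Every state has a density with respect to one measure $\nu$, with values between constants $\iota>0$ and $\kappa<\infty$.

The lower bound makes $\nu$ finite, so we rescale it to be a probability measure.

**Assumption 4 (Separation; GS 4.4).** Distinct states $p,q$ satisfy $\mathcal D_{KL}(p\,\|\,q)\ge d_{\min}>0$.

As in GS, $\delta$ must be small: we require that $\eta=2\delta$ work in Assumption 2 for $\rho=d_{\min}$. Let $S_{\min}(N)$ be the size of the smallest neighborhood,
$$
S_{\min}(N)=\min_{i\le N}\#\{j\le N:\|L_j^--L_i^-\|<\delta\}.
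$$

**Assumption 5 (Well-filled neighborhoods; from GS 4.10).** For some $\gamma>0$,
$$
N\,\mathbb E\,e^{-\gamma S_{\min}(N)}\to0 .
$$

GS write $\gamma=\tilde c\,d_{\min}^2$ and include an extra factor $m(N)\ge1$, the number of states. The constant $\gamma$ may be arbitrarily large, and the estimator need not know it.

**Lemma 1 (Clusters are pure, large and few).** Under Assumptions 2, 4 and 5:

1. All cones in a cluster have the same state.
2. Every cluster has at least $S_{\min}(N)$ members.
3. With probability tending to one, $S_{\min}(N)\ge\gamma^{-1}\log N$ and $K\le\log N$.

### 4.2 The Two-sample Tests and the Theorem

**Assumption 6 (Accurate tests; from GS 4.11).** There are numbers $e_n=o(n^{-2})$ with the following property. For all $p,q\in\mathcal E$, given independent IID samples of size $n$ from $p$ and $q$, the test $T_n$ errs about whether $p=q$ with probability at most $e_n$. The test may be randomized.

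GS require these rates under the null, and for mutually absolutely continuous pairs whose divergence exceeds a threshold tending to zero. By Assumptions 3 and 4, this eventually includes every pair of distinct states.

**Lemma 2 (The states cannot proliferate).** Under Assumptions 3 and 6, $|\mathcal E|\le M$ for a finite $M$ that depends only on $\nu$, $\kappa$, the tests and $(e_n)$.

GS allow the number of states to grow with $N$. Lemma 2 shows that their other assumptions already keep it bounded.

**Theorem 3 (Exact recovery).** Under Assumptions 1–6, the estimator of Section 3 satisfies
$$
\mathbb P(\widehat{\mathbf A}\neq\mathbf A)\to0\qquad\text{as }N\to\infty .
$$

GS Assumptions 4.1, 4.2 and 4.9 play no part.

### 4.3 Other Windows and Longer Horizons

Boxes $\mathbf S\times\mathbb T$ that grow in both space and time are not initial segments of one causal list. To cover them, we state the model slice by slice: given all earlier slices, the values in a slice are independent, with laws $\epsilon(L^-(\mathbf r,t))$. The initial slices are arbitrary and lie outside the observed cones. Listing a window in time order then gives (1).

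**Proposition 4 (Windows of any shape).** In this model, Theorem 3 holds along any sequence of windows whose sizes $N_1<N_2<\cdots$ have bounded ratios $N_{k+1}/N_k$. Assumption 5 is needed only for those windows. The field may vary with the window, provided that the cone shape, $\nu$, $\iota$, $\kappa$, $d_{\min}$, $\delta$, the tests and $(e_n)$ stay fixed.

This includes boxes that grow a layer at a time in space, in time, or in both.

For $h_f>0$, GS discard overlapping future cones. Suppose each future cone meets at most $w$ future cones, counting itself. To compare two clusters, let $n$ be the largest power of two such that $2wn$ exceeds neither size, and decide arbitrarily if there is none. Scan the members of the two clusters in order. Keep a future cone if it meets no cone already kept and its cluster has so far supplied fewer than $n$. Apply $T_n$ to the kept cones.

**Proposition 5 (Longer horizons).** With this thinning, Theorem 3 holds for $h_f>0$, provided that (1) holds with the futures overlapping $L_i^+$ left out of the conditioning.

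The proviso is a sequential form of the independence asserted in GS Lemma 4.5. We assume it and do not derive it, since disjoint future cones can share causes that lie outside both past cones.

## 5 Two Examples

Both examples use one site, binary values, $h_p=1$ and $\delta=1/2$, so that $L_i^-=X_{i-1}$ and $L_i^+=X_i$. Given the whole history, each symbol has probability at least $1/3$. Hence $\mathbb E e^{-\gamma S_{\min}(N)}$ decays exponentially, and the eight numbered assumptions that GS place on the field all hold.

The ninth, GS 4.11, must be read relative to a class of laws. Over all laws it cannot be met: as $a\to0$, coins with means $a$ and $e^{-1/a^2}$ have diverging KL divergence but vanishing total variation distance. We use coins with means in $[1/4,3/4]$, a class of the kind described by Assumption 3.

Write $v$ for the smaller sample size. The *mean test* rejects when the sample means differ by more than $v^{-1/4}$. By Hoeffding's inequality, it errs with probability at most $4e^{-\sqrt v/2}$ if the true means $a,b$ are equal or at least $2v^{-1/4}$ apart. Since $\mathcal D_{KL}\le6(a-b)^2$ in our class, it satisfies GS 4.11 with threshold $24v^{-1/2}$.

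### 5.1 Invariance Alone Is Not Enough

Let $P_\theta$ be the law of the stationary Markov chain that flips with probability $\theta$, and let $Q=(P_{1/3}+P_{2/3})/2$. Under $P_{1/3}$ and $P_{2/3}$, the pasts $0$ and $1$ have different states. Under $Q$, $X_i$ is a fair coin given $X_{i-1}$, so by the definition of GS there is one state.

An estimator that is consistent under both chains separates $0$ from $1$ with probability tending to one under each. It therefore does so under $Q$, where this is wrong. Thus no estimator is consistent under the nine numbered assumptions alone. Condition (1) excludes $Q$.

### 5.2 Testing All Pairs Can Fail

The proof in GS analyzes the matrix whose $(i,j)$ entry, for $i<j$, is the verdict of one test. That test compares all the futures from the $\delta$-neighborhoods of $L_i^-$ and $L_j^-$.

Let the $X_i$ be independent fair bits, so that (1) holds and there is one state. Call two samples *balanced* if the number of ones in the first differs by at most one from the number of zeros in the second. Modify the mean test so that it also rejects balanced samples with probability $v^{-7/4}$, using fresh randomness.

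Independent IID samples of fixed sizes are balanced with probability $O(v^{-1/2})$, the order of the largest binomial atom. So the modified test has size $O(v^{-9/4})$, and it still satisfies GS 4.11.

Now take $i<j$ with $L_i^-=0$ and $L_j^-=1$. The two samples are the successors of zeros and the successors of ones. They are always balanced, because the transitions $0\to1$ and $1\to0$ alternate. With probability tending to one there are at least $N^2/20$ such pairs. Hence the all-pairs matrix is correct with probability at most
$$
o(1)+(1-N^{-7/4})^{N^2/20}\to0 .
$$

## 6 Discussion

### 6.1 Related Work

The closest work is GS, whose argument is the only earlier one for this theorem that we know. From it we retain the use of a union bound and the observation that nearby pasts share a state (their Lemma 4.7, reproved here as Lemma 1(1)).

Shalizi (2003) gave a convergent reconstruction algorithm for discrete fields. Goerg and Shalizi (2013) introduced soft state assignments. Montañez and Shalizi (2015) used density-based pre-clustering, and bounded the error of predictive densities on the assumption that the state weights converge. Wieck-Sosa and Shalizi (2026) obtained rates for conditional distributions of time series with finite-dimensional predictive states. These three later papers address questions other than exact recovery of $\mathbf A$.

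Our tools are classical. The clustering rule combines the leader algorithm (Hartigan, 1975) with nearest-neighbor chaining (Lu and Fu, 1978). Reading a dependent process from an array of independent variables follows Billingsley (1961). Daskalakis, Dikkala and Gravin (2017) and Wolfer and Kontorovich (2019) likewise reduce Markov chain testing to IID testing. Zhou and Bruck (2010) discuss the dependence within a complete list of successors, which underlies Section 5.2.

Lemma 2 is a compactness argument in the manner of Le Cam and Schwartz (1960); see also Ermakov (2014). Rounding to powers of two is the usual doubling device. Proposition 4 uses the finite-energy argument familiar from percolation. The step we believe to be new is bounding the number of clusters by Assumption 5.

### 6.2 Conclusion

Once pasts are clustered on arrival, the two rates assumed by GS fit together. The factor $N$ in Assumption 5 makes the clusters both few and large, and the exponent $2$ in Assumption 6 pays for comparing them in pairs. We make no claim about other pre-clustering rules, such as $k$-means. Like the original theorem, ours also requires different states to occupy separated regions of configuration space, as Assumptions 2 and 4 imply.

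---

# Supplementary Material

## A Proof of the Theorem

**Proof of Lemma 1.** (1) Two pasts within $2\delta$ have states at divergence less than $d_{\min}$, so those states are equal. Every non-founder is within $2\delta$ of an earlier member of its cluster.

(2) The $\delta$-neighborhood of a founder contains no earlier cone, by (a). Every later cone in it joins the founder's cluster, by (b).

(3) By Markov's inequality,
$$
\mathbb P\big(S_{\min}(N)<\gamma^{-1}\log N\big)\le N\,\mathbb Ee^{-\gamma S_{\min}(N)}\to0 .
$$
If $i$ is a founder, then $S_{\min}(i)=1$. Therefore
$$
\mathbb P(i\text{ is a founder})\le e^{\gamma}\,\mathbb Ee^{-\gamma S_{\min}(i)}=o(1/i).\tag{2}
$$
Summing over $i\le N$ gives $\mathbb EK=o(\log N)$, so $\mathbb P(K>\log N)\to0$. ∎

**Proof of Lemma 2.** The densities of the states lie in the closed ball $D$ of radius $\kappa$ in $L^2(\nu)$. This ball is compact and metrizable in the weak topology. Fix $n$ with $e_n<1/4$, let $\varphi$ be the rejection function of $T_n$, and put
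$$
R(p,q)=\langle\varphi,\;p^{\otimes n}\otimes q^{\otimes n}\rangle_{L^2(\nu^{\otimes 2n})}.
$$
Approximating $\varphi$ in $L^2$ by finite sums of product functions shows that $R$ is a uniform limit of weakly continuous functions on $D\times D$. So $R$ is continuous, and by compactness uniformly continuous.

Distinct states satisfy $R(p,q)-R(p,p)>1/2$. They are therefore at least a fixed distance apart in the compact metric space $D$, which bounds their number. ∎

**Proof of Theorem 3.** For each $k\ge1$ and $p\in\mathcal E$, let $Y^{k,p}$ be an infinite IID sequence with law $p$. Take these sequences independent. If the tests are randomized, also give each pair of cluster numbers an independent random seed.

Generate the data in order, as follows. Draw $L_i^-$ from its conditional law given the earlier pairs, using fresh randomness. This determines its cluster $k$ and its state $p$. Let $L_i^+$ be the first unused term of $Y^{k,p}$. That term is selected without being examined, so its conditional law is $p$. By (1), the data so generated have the correct distribution. By Lemma 1(1), the futures of a cluster $k$ with state $p$ form an initial segment of $Y^{k,p}$.

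Since clusters are pure, $\widehat{\mathbf A}\ne\mathbf A$ only if some test errs. Put $s=(\log N)/(2\gamma)$. On the event in Lemma 1(3), every test uses a sample size $n>s$, by Lemma 1(2). So on that event, a failure means that $T_n$ errs on the first $n$ terms of $Y^{j,p}$ and $Y^{k,q}$, for some $j<k\le\log N$, some $p,q\in\mathcal E$, and some $n=2^r>s$.

For each fixed choice of $j,k,p,q,r$, these are independent IID samples of fixed size. Hence, by Lemma 2 and Assumption 6,
$$
\mathbb P(\widehat{\mathbf A}\ne\mathbf A)\;\le\;o(1)+M^2(\log N)^2\sum_{r:\,2^r>s}e_{2^r}\;=\;o(1)+M^2(\log N)^2\,o(s^{-2})\;\to\;0 .\qquad∎
$$

## B Proofs for the Other Sampling Schemes

**Proof of Proposition 4.** The bound $M$ is the same for all the fields allowed. Every other step of Part A, except (2), concerns one window at a time. So it suffices to show that $\mathbb P(i\text{ is a founder})=o(1/i)$, uniformly over windows.

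Condition on the initial slices. The values in the window and at the points that can influence it have a joint density with respect to a power of $\nu$. This density is a product of factors in $[\iota,\kappa]$, and each value enters at most $n_p+1$ factors. Put $\mu=\nu^{\otimes n_p}$ and $B=(\kappa/\iota)^{n_p(n_p+1)}$. Then the law of any one past cone, given the values outside it, lies between $\mu/B$ and $B\mu$.

Each past cone meets at most $b=n_p^2$ past cones, counting itself. Let $g(x)$ be the $\mu$-measure of the open $\delta$-ball around $x$.

Take a window of size $N$, and let $G=\{x:g(x)\le1/(2BN)\}$. The first cone falls in $G$ with probability at least $\mu(G)/B$. Given its value $x\in G$, each cone disjoint from it lies within $\delta$ of $x$ with probability at most $1/(2N)$. So with conditional probability at least $1/2$ none of them does, and then $S_{\min}(N)\le b$. Thus
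$$
\mu(G)\le2B\,\mathbb P\big(S_{\min}(N)\le b\big)\le2Be^{\gamma b}\,\mathbb Ee^{-\gamma S_{\min}(N)}=o(1/N).
$$
Because successive window sizes have bounded ratios, it follows that $\mu\{g\le u\}=o(u)$ as $u\to0$.

Now fix any window and an index $i>b$. Choose greedily $h=\lceil i/b\rceil-1$ earlier past cones that are disjoint from each other and from cone $i$. If $i$ is a founder, none of them lies within $\delta$ of $L_i^-$. Conditioning on $L_i^-$, and then on these cones one at a time, gives
$$
\mathbb P(i\text{ is a founder})\le B\int e^{-hg/B}\,d\mu
=B\int_0^\infty e^{-t}\,\mu\{g\le Bt/h\}\,dt=o(1/h).
$$
The last step is dominated convergence, since $\mu\{g\le u\}/u$ is bounded. The bound is $o(1/i)$ and does not depend on the window. ∎

**Proof of Proposition 5.** Lemmas 1 and 2 are unchanged. Both thinned samples reach size $n$. Otherwise fewer than $2n$ cones would be kept, and every member of one cluster would meet a kept cone. That cluster would then have fewer than $2wn$ members.

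Fix $j$, $k$ and $n$. Whether cone $i$ is kept is determined by $L_1^-,\dots,L_i^-$. A kept cone is disjoint from those kept before it. So, given these pasts and the futures already kept, it has law $\epsilon(L_i^-)$.

The construction in the proof of Theorem 3 therefore applies to the sequence of all pasts and kept futures. It shows that the probability that both samples fill and $T_n$ errs is at most $M^2e_n$. Sum over $j$, $k$ and $n$ as before, with $s/(2w)$ in place of $s$. ∎
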